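\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf Orthogonal arrays among all multivariate crossover designs: a threshold at Mat\'ern smoothness one half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal arrays of Type I have been recommended for crossover trials with correlated multiple responses, on the basis of comparisons with other binary designs. We compare them with all designs, under all the usual criteria, for a covariance model that includes the proportional and generalized Markov-type structures. With $p$ periods, $t\ge p$ treatments and Mat\'ern errors, the array is asymptotically optimal if and only if the smoothness is at most $1/2$, whatever the range. Below the threshold, and for every completely monotone covariance, its efficiency is at least $36/37$ for all $p\ge3$ and any number of responses. The worst-case loss is $(1+o(1))/(4p^2)$. Above the threshold the loss persists. Under Mat($1.5$), cycling through three treatments is asymptotically optimal and the efficiency of the array falls to $0.707$ as the correlation grows. Under Mat($\infty$) it can be arbitrarily close to zero.
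\end{abstract}

\noindent\textbf{Keywords:} Completely monotone; Markov-type covariance; Mat\'ern covariance; Non-binary designs; Orthogonal arrays; Universal optimality.

\section{Introduction}
A crossover trial often records several responses on each subject in each period. Niphadkar and Mukhopadhyay (2024) began the design theory of such trials for mutually correlated responses. They build proportional and generalized Markov-type covariances from Mat\'ern functions and study the Type I orthogonal array of strength 2 with $p=t$. They prove it trace optimal under the first structure and find it numerically highly efficient under the second. Both conclusions concern binary designs, in which no subject receives a treatment twice, and the $A$-, $D$- and $E$-criteria are left open. An experimenter is free to repeat treatments, however, and needs to know whether the array remains a good choice.

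The difficulty is that binary designs do not reveal the answer. The array is optimal among them for every univariate covariance (Kunert and Martin, 2000), so that comparison cannot distinguish one covariance function from another. Among all designs, performance depends on the signs and sizes of the entries of an inverse covariance matrix, which is rarely explicit.

For one response and independent errors, optimal and efficient designs were found by Kunert (1984), Stufken (1991) and Kushner (1998), among others. Matthews (1987) treated two treatments with autoregressive errors, and Martin and Eccleston (1998) studied the arrays under general dependence. Kushner (1997) reduced the univariate approximate problem, for a given covariance matrix, to a minimax problem over treatment sequences. We start from this reduction; see also Zheng (2013). Niphadkar and Mukhopadhyay (2023) treated binary designs for uncorrelated responses. We know of no earlier sharp efficiency bound over a nonparametric class of covariances in this model, or of a threshold in smoothness.

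Our contributions are (i) the threshold at smoothness $1/2$, (ii) an asymptotically sharp efficiency bound for all completely monotone covariances, with the optimal designs in the main special cases, and (iii) the asymptotically optimal design for Mat($1.5$) and the breakdown of the array for Mat($\infty$).

\subsection{Motivating example}
Take four periods, four treatments and a proportional covariance with correlation $r$ between adjacent periods. If the correlation at lag $k$ is $r^k$ and $r\ge1/6$, no design improves on the array. If it is $r^{k^2}$ and $r$ is near $1$, the array is only about $63\%$ efficient. It is beaten by a design whose sequences have the forms $AABA$ and $ABBA$. Section~\ref{ill} verifies both statements.

\section{A multivariate crossover model}
Let $3\le p\le t$ and put $m=p-1$. Under a design $d$ with $n$ subjects, response $k\in\{1,\dots,g\}$ of subject $j$ in period $i$ is
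\[
Y_{dijk}=\mu_k+\alpha_{i,k}+\beta_{j,k}+\tau_{d(i,j),k}+\rho_{d(i-1,j),k}+\epsilon_{ijk}.
\]
All effects are fixed, there is no carryover in period 1, and subjects are uncorrelated. The errors of one subject, stacked by response, have the known dispersion matrix
\begin{equation}\label{model}
\Sigma=(B\otimes I_p)\operatorname{diag}(V_1,\dots,V_g)(B'\otimes I_p),
\end{equation}
where $B$ is nonsingular and the \emph{components} $V_l$ are positive definite. The proportional structure has $V_1=\dots=V_g$ and $BB'=\Gamma$. The generalized Markov-type structure has $g=2$, components $V_1$ and $V_R$, and
\[
B=\begin{pmatrix}1&0\\ \rho\sqrt{\sigma_{22}/\sigma_{11}}&\sqrt{\sigma_{22}(1-\rho^2)}\end{pmatrix}.
\]

A \emph{design} $\xi$ is any probability distribution on the $t^p$ sequences. It is \emph{symmetric} if it is invariant under relabelling of treatments. Let $C_\xi$ be its information matrix per subject for the direct effects. Let $d^*$ be an $OA_I(n,p,t,2)$: any two periods contain only pairs of distinct treatments, each ordered pair equally often.

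The matrix $C_\xi$ depends only on the joint distributions of the treatments in pairs of periods. So $d^*$ is equivalent to the uniform distribution on binary sequences. Likewise, a symmetric design with rational weights is equivalent to an exact design made from copies of $d^*$ by repeating rows.

A \emph{criterion} is a nonzero function $\Phi\ge0$ of the information matrix that is concave, positively homogeneous, nondecreasing in the Loewner order, and invariant under relabelling of treatments. The homogeneous forms of the $A$-, $D$-, $E$- and trace criteria are examples. The \emph{efficiency} of the array is
\[
e=\inf_\Phi\frac{\Phi(C_{d^*})}{\sup_\xi\Phi(C_\xi)}.
\]
A design that maximizes every criterion is \emph{universally optimal}.

\subsection{Working covariance structures}
We consider components $V=(\gamma_{|i-j|})$. For $\kappa>0$ and $r=e^{-\kappa}$, Mat($\nu$) has $\gamma_k$ proportional to $(\kappa k)^\nu K_\nu(\kappa k)$. Thus Mat($0.5$) is $r^k$ and Mat($1.5$) is $(1+\kappa k)r^k$. Mat($\infty$) denotes $r^{k^2}$.

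Call $V$ \emph{completely monotone} if $\gamma_k=\int_{[0,1]}z^k\,d\mu(z)$ for a finite measure with $\mu([0,1))>0$, where $0^0=1$. This class contains independent errors and Mat($0.5$), and it is closed under addition. It also contains Mat($\nu$) for $0<\nu<1/2$, because $u^\nu K_\nu(u)$ is then a positive multiple of $\int_1^\infty e^{-us}(s^2-1)^{-\nu-1/2}ds$ (Olver et al., 2010, 10.32.8).

\section{Search for efficient designs}
Our main result is the following. Here and below, $t\ge p$ may vary arbitrarily with $p$.

\begin{thm}\label{main}
In \eqref{model}, let $V_l$ be Mat$(\nu_l)$ with fixed $\nu_l\in(0,\infty]$ and $r_l\in(0,1)$. If every $\nu_l\le1/2$, then $e\ge36/37$ for all $p\ge3$, and $e=1-O(p^{-2})$. If some $\nu_l>1/2$, then $\limsup_{p\to\infty}e<1$.
\end{thm}
\begin{proof}
Combine Lemma~\ref{reduce} with Theorems~\ref{bound}, \ref{exact} and~\ref{smooth} below.
\end{proof}

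For a single component $V$, put
\[
L=V^{-1}-\frac{V^{-1}\one\one'V^{-1}}{\one'V^{-1}\one},\qquad \ell_k=L_{kk},\qquad a_k=-L_{k,k+1}.
\]
The matrix $L$ is nonnegative definite, with null space spanned by $\one$. Let $\psi$ be the shift matrix, $\psi_{i+1,i}=1$, and let $W(x)=(I+x\psi)'L(I+x\psi)$. Reading entries with index $p+1$ as zero,
\begin{equation}\label{W}
W_{ij}(x)=L_{ij}+x(L_{i+1,j}+L_{i,j+1})+x^2L_{i+1,j+1}.
\end{equation}
Let $T_s$ be the $p\times t$ incidence matrix of a sequence $s$, and let $H_t=I-\one\one'/t$. Then
\begin{equation}\label{q}
q_s(x):=\tr\{H_tT_s'W(x)T_s\}=q_0(x)+2\sum_{i<j:\ s_i=s_j}W_{ij}(x),
\end{equation}
where
\[
q_0(x)=D-2Ax+cx^2,\qquad D=\tr L,\quad A=\sum_{k=1}^m a_k,\quad c=D-(1+1/t)\ell_1>0.
\]
Put $x_0=A/c$, $y_0=q_0(x_0)>0$, $y_\xi=\min_x\sum_s\xi_sq_s(x)$ and $y^*=\max_\xi y_\xi$.

We use the following known facts for $g=1$ (Kushner, 1997; Kunert and Martin, 2000; see Zheng, 2013, Section 3). For every design, $C_\xi\one=0$ and $\tr C_\xi\le y_\xi$. For a symmetric design, $C_\xi=y_\xi H_t/(t-1)$. In particular $C_{d^*}=y_0H_t/(t-1)$. Write $e(V)=y_0/y^*$.

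\begin{lem}\label{reduce}
Under \eqref{model}, every design and criterion satisfy
\begin{equation}\label{sym}
\Phi(C_\xi)\le\Phi\Bigl((B^{-1})'\operatorname{diag}\{y_\xi(V_l)\}B^{-1}\otimes\frac{H_t}{t-1}\Bigr),
\end{equation}
with equality for symmetric $\xi$. Hence $e=\min_l e(V_l)$. Under the proportional structure, the efficiency is $e(V)$ for each criterion.
\end{lem}
\begin{proof}
Multiplying each response vector by $B^{-1}$ gives $g$ uncorrelated univariate models with unrelated parameters. Therefore
\[
C_\xi=(B^{-1}\otimes I)'\operatorname{diag}\{C_\xi(V_l)\}(B^{-1}\otimes I).
\]
Averaging over relabellings replaces $C_\xi(V_l)$ by $\tr\{C_\xi(V_l)\}H_t/(t-1)$. Concavity and monotonicity give \eqref{sym}, and homogeneity then gives $e\ge\min_l e(V_l)$ and the last assertion. If $b_l$ is column $l$ of $B$, the criterion $\tr\{(b_l\otimes I)'C(b_l\otimes I)\}$ gives efficiency exactly $e(V_l)$.
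\end{proof}

\subsection{Completely monotone covariances}
Efficiency does not depend on the scale of $V$, so we may take $\ell_1=1$. The numbers $\phi_k=-L_{1,k+1}$, $1\le k\le m$, then sum to one. They are the ordinary kriging weights for predicting the first period from the others.

\begin{lem}\label{struct}
Let $V$ be completely monotone, with $\ell_1=1$. Then:
\begin{enumerate}
\item[(i)] $L_{ij}\le0$ for $i\ne j$, and $\phi_i\phi_j\ge\phi_{i+1}\phi_{j-1}$ for $i<j$;
\item[(ii)] $\ell_k=\ell_{p+1-k}$ is concave in $k$, and $a_k=a_{p-k}$ is convex in $k$;
\item[(iii)] $\ell_k+\ell_{k+1}+2a_k$ is nondecreasing for $1\le k\le p/2$;
\item[(iv)] $L_{i+1,j+1}-L_{ij}=\phi_i\phi_j-\phi_{p-i}\phi_{p-j}$ for $1\le i,j\le m$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{A1}.
\end{proof}

By (i) and \eqref{W}, for $x\ge0$,
\begin{equation}\label{sign}
W_{ij}(x)\le0\quad(j\ge i+2),\qquad W_{k,k+1}(x)\le x\ell_{k+1}-a_k.
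\end{equation}

\begin{thm}\label{bound}
If $V$ is completely monotone and $t\ge p\ge5$, then
\[
e(V)\ge1-\frac1{4(p-2)^2+1}.
\]
The constant $4$ is sharp: as $p\to\infty$, the infimum of $e(V)$ over completely monotone $V$ is $1-(1+o(1))/(4p^2)$.
\end{thm}
\begin{proof}
Take $\ell_1=1$. Let $\ell=\max_k\ell_k\ge1$, $a=\min_ka_k$ and $x=a/\ell$. Since $\ell_2\ge a_1+a_2$, we have $0\le x\le1/2$. By \eqref{q} and \eqref{sign}, $q_s(x)\le q_0(x)$ for every $s$. Hence
\begin{equation}\label{loss}
\frac{y^*-y_0}{y_0}\le\frac{(A-xc)^2}{cy_0}.
\end{equation}
Put $P=\sum_{k=1}^m(a_k-a)$ and $R=\sum_{k=2}^p(\ell-\ell_k)$. The main step is to show that
\begin{equation}\label{key}
0\le P\le R,\qquad P+R\le\ell-a\le1.
\end{equation}

Define $\Pi_{2k-1}=\phi_k^2$, $\Pi_{2k}=\phi_k\phi_{k+1}$ and $\Delta_j=\Pi_j-\Pi_{2m-j}$. By Lemma~\ref{struct}(iv),
\[
\ell_{k+1}-\ell_k=\Delta_{2k-1},\qquad a_k-a_{k+1}=\Delta_{2k}.
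\]
By (ii), $\Delta_j\ge0$ for $j<m$, and $\ell$ and $a$ are attained in the middle of their sequences. With all sums over $1\le j<m$, symmetry gives
\[
P=\sum_{j\text{ even}}j\Delta_j,\qquad R=\sum_{j\text{ odd}}j\Delta_j,\qquad \ell-a=1-\phi_1+\sum_j\Delta_j.
\]
By (iii), $2\Delta_{2k}\le\Delta_{2k-1}+\Delta_{2k+1}$ for $2k<m$, where $\Delta_m=0$. Multiplying by $k$ and summing gives $P\le R$.

By (i), $\Pi_j\le\phi_i\phi_{i'}$ whenever $i+i'=j+1$. There are $j-1$ such pairs with $i\ge2$, so
\[
\sum_j(j-1)\Delta_j\le\sum_j(j-1)\Pi_j\le\sum_{i\ge2}\sum_{i'\ge1}\phi_i\phi_{i'}=1-\phi_1.
\]
This is $P+R\le\ell-a$. Also $\sum_j\Delta_j\le\sum_j\phi_1\phi_j\le\phi_1$, which completes \eqref{key}.

Now let $S=m\ell-R$, so that $A=ma+P$, $c=S-1/t$ and $D=S+1$. By \eqref{key},
\[
0\le A-xc=P+xR+\frac xt\le\frac{1+x}2(P+R)+\frac xt\le\frac\ell2\Bigl(1-x^2+\frac{2x}p\Bigr).
\]
The Cauchy--Schwarz inequality and $x\le1/2$ give
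\begin{equation}\label{num}
(A-xc)^2\le\frac{\ell^2}4\Bigl(1-x^2+\frac4{p^2}\Bigr)\le\frac{\ell^2(1-x^2)}4\Bigl(1+\frac{16}{3p^2}\Bigr).
\end{equation}
For the denominator, $cy_0=(S-A)(S+A)+S(1-1/t)-1/t$. Again by \eqref{key},
\begin{gather*}
S-A\ge(m-1)\ell(1-x),\qquad S+A\ge\ell\{(m-1)(1+x)+2x\},\\
S(1-1/t)-1/t\ge(m-2)\ell\ge(m-2)\ell^2(1-x).
\end{gather*}
Therefore
\begin{equation}\label{den}
cy_0\ge\ell^2(1-x^2)\{(p-2)^2+p-3\}.
\end{equation}
For $p\ge5$ we have $16(p-2)^2/(3p^2)\le p-3$. So \eqref{loss}, \eqref{num} and \eqref{den} give $(y^*-y_0)/y_0\le1/\{4(p-2)^2\}$. Sharpness is proved in Appendix~\ref{A2}.
\end{proof}

In two cases the optimal designs can be given exactly. Let $\xi_\theta$ be the symmetric design with weight $1-\theta$ on binary sequences and weight $\theta$ on sequences whose only repetition is $s_{p-1}=s_p$.

\begin{thm}\label{exact}
Suppose that all components are Mat$(0.5)$, or that $p\le4$ and all are completely monotone.
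\begin{enumerate}
\item[(i)] For every $\xi$ there is a $\theta\in[0,1/t]$ such that $\Phi(C_\xi)\le\Phi(C_{\xi_\theta})$ for all criteria.
\item[(ii)] For a component with $\ell_1=1$, put $\theta^*=\max(0,A-\phi_1c)$. Then $y^*=y_0+\theta^{*2}/c$. Under the proportional structure $\xi_{\theta^*}$ is universally optimal. In general, $d^*$ is universally optimal if and only if $\theta^*=0$ for every component.
\item[(iii)] For $p=3,4$ we have $e\ge144/145$. Equality holds for $p=t=3$ and independent errors.
\item[(iv)] For Mat$(0.5)$, with $\bar r=1-r$, we have $\theta^*=0$ if and only if
\begin{equation}\label{ar}
(p-2)\Bigl(r^2+\frac{2r\bar r}{2+(p-3)\bar r}\Bigr)+\frac{(p-3)r\bar r^2}{1+r+(p-3)r\bar r}\ge\frac1t.
\end{equation}
This holds whenever $r\ge1/\{(p-2)(t-1)\}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{A3}.
\end{proof}

The designs $\xi_\theta$ are those of Stufken (1991) and Kushner (1998) for independent errors. For $g=1$, Theorem~\ref{exact} solves Kushner's minimax problem in special cases. We claim no priority for its instances with three periods or autoregressive errors.

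\subsection{Smooth covariances}
Let $V$ be Mat\'ern. Its spectral density $f(\omega)=\sum_{k\in\mathbb Z}\gamma_{|k|}e^{ik\omega}$ is analytic. It is positive, being the periodization of a positive density on $\mathbb R$. Let $w_k$ be the Fourier coefficients of $w=1/f$, and let $h_k(x)$ be those of
\[
h(\omega)=w(\omega)|1+xe^{i\omega}|^2.
\]
Both sequences are even in $k$ and decay exponentially.

\begin{lem}\label{long}
As $p\to\infty$:
\begin{enumerate}
\item[(i)] $y_0/p\to\min_xh_0(x)=w_0-w_1^2/w_0$.
\item[(ii)] For any fixed partition $\sim$ of $\{1,\dots,N\}$,
\[
\liminf y^*/p\ge\min_xN^{-1}\sum_{i\sim j}h_{i-j}(x),
\]
the sum being over ordered pairs. If a periodic sequence has $s_i=s_{i+k}$ with frequency $\pi_k$, then $\liminf y^*/p\ge\min_x\sum_{k\in\mathbb Z}\pi_kh_k(x)$.
\item[(iii)] For fixed $x$, $q_s(x)\le\sum_{i,j:\,s_i=s_j}h_{i-j}(x)+O(1)$, uniformly in $s$.
\end{enumerate}
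\end{lem}
\begin{proof}
See Appendix~\ref{B1}.
\end{proof}

\begin{thm}\label{smooth}
If $V$ is Mat$(\nu)$ with $1/2<\nu\le\infty$ and any $r\in(0,1)$, then $\limsup_{p\to\infty}e(V)<1$.
\end{thm}
\begin{proof}
Let $\bar x=-w_1/w_0\in(-1,1)$, the minimizer of $h_0(x)$. Suppose that $h_k(\bar x)>0$ for some $k\ge1$. Apply Lemma~\ref{long}(ii) to the partition that joins only $1$ and $k+1$. For large $N$,
\[
\min_x\{h_0(x)+2h_k(x)/N\}=h_0(\bar x)+2h_k(\bar x)/N+O(N^{-2})>h_0(\bar x),
\]
and the theorem follows. It remains to exclude the possibility that $h_k:=h_k(\bar x)\le0$ for all $k\ge1$.

Assume this holds. Let $b=\kappa$ if $\nu<\infty$, and $b=\infty$ otherwise. The series $F(z)=\sum_k\gamma_{|k|}z^k$ converges for $|\log|z||<b$ and is positive on $[1,e^b)$. Near the unit circle,
\[
\sum_{k\in\mathbb Z}h_kz^k=\frac{(1+\bar xz)(1+\bar x/z)}{F(z)}.
\]
So the power series $-\sum_{k\ge1}h_kz^k$ continues analytically along $[1,e^b)$. Pringsheim's theorem says that a power series with nonnegative coefficients is singular at the positive real point of its circle of convergence. Our series therefore has radius at least $e^b$, and
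\[
J(u):=\frac{1+\bar x^2+2\bar x\cosh u}{F(e^u)}=h_0+2\sum_{k\ge1}h_k\cosh ku
\]
is concave on $[0,b)$. Also $J(0)>0$.

If $\nu<\infty$, then $\gamma_k$ is asymptotic to a positive multiple of $k^{\nu-1/2}e^{-\kappa k}$. Since $\nu>1/2$, it follows that $(\kappa-u)F(e^u)\to\infty$ as $u\uparrow\kappa$. Thus $J(u)=o(\kappa-u)$, whereas concavity gives $J(u)\ge J(0)(1-u/\kappa)$.

If $\nu=\infty$, then $F(e^u)\ge\gamma_2e^{2u}$, so $J(u)\to0$. A concave function on $[0,\infty)$ with a finite limit is nondecreasing, which contradicts $J(0)>0$.
\end{proof}

The loss can be quantified for the two smooth covariances used by Niphadkar and Mukhopadhyay (2024).

\begin{thm}\label{two}
\begin{enumerate}
\item[(i)] For Mat$(1.5)$ and every $r\in(0,1)$, $w(\omega)$ is proportional to $(\alpha-\cos\omega)^2/(\beta+\cos\omega)$, where
\[
\alpha=\cosh\kappa,\qquad\beta=\frac{\sinh2\kappa-2\kappa}{2(\kappa\cosh\kappa-\sinh\kappa)}.
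\]
With $\hat w=w(2\pi/3)$,
\[
\lim_{p\to\infty}\frac{y^*}p=\hat w\,\frac{\hat w+2w(0)}{2\hat w+w(0)}.
\]
This limit is attained by symmetric designs whose sequences run $ABCABC\cdots$ and switch to three unused treatments every $N$ periods, with $N\to\infty$ slowly. As $r\to1$, the limit of $e(V)$ tends to $(252-141\sqrt3)/11\approx0.707$.
\item[(ii)] For Mat$(\infty)$, $\limsup_{p\to\infty}e(V)\le K\log(1/r)$ for an absolute constant $K$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendices~\ref{B2} and~\ref{B3}.
\end{proof}

\section{Illustration}\label{ill}
The gene expression trial analysed by Niphadkar and Mukhopadhyay (2024) has $p=t=3$. Here \eqref{ar} reduces to $r\ge1/3$. Under the proportional Mat($0.5$) structure, the array is universally optimal among all designs exactly when $r\ge1/3$. Under their NS1 structure, whose components have parameters $r$ and $r^2$, the condition is $r^2\ge1/3$. Otherwise the loss is at most $1/145$. For $p=t=4$, Theorem~\ref{exact}(iv) shows that $r\ge1/6$ suffices for Mat($0.5$).

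Under Mat($\infty$) the loss is substantial even in these short trials. Let $M$ be the $m\times p$ matrix of forward differences of orders $1,\dots,m$ at period 1. Then $L=M'(MVM')^{-1}M$. As $\kappa\to0$, the differences of order $j$, divided by $\kappa^{j/2}$, converge jointly to the derivatives at $0$ of a process with covariance $e^{-u^2}$. These derivatives have a nonsingular covariance matrix. Hence $\kappa^mL$ tends to a positive multiple of $\delta\delta'$, where $\delta$ is the $m$th difference.

For $p=t=4$, take $L=\delta\delta'$ with $\delta=(1,-3,3,-1)'$. Then $y_0=8$. To compute $q_s(x)+x^2/4$, add the entries of $(1-3x,\,3x-3,\,3-x,\,-1)$ within each treatment of $s$, and sum the squares of the totals. This gives $\max_sq_s(1)=51/4$. Both $AABA$ and $ABBA$ attain the maximum, with slopes $-9/2$ and $51/2$. Their mixture with weights $0.85$ and $0.15$ is therefore optimal, and $e(V)\to32/51\approx0.627$.

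For $p=t=3$ the same calculation at $x=1/2$, with $AAB$ and $ABA$, gives $y_0=18/7$ and $y^*=19/6$. So $e(V)\to108/133\approx0.812$.

\section{Conclusion}
For $t\ge p$ and covariances of the form \eqref{model}, the main findings are as follows.
\begin{enumerate}
\item With completely monotone components, the array loses less than $3\%$ against any design under any criterion. No knowledge of the covariance parameters is needed to choose it.
\item With a Mat\'ern component of smoothness above $1/2$, its worst-case loss does not vanish as $p$ grows. Restricting attention to binary designs can then be very costly.
\end{enumerate}
We have not treated $p>t$ or cross-covariances outside \eqref{model}. The asymptotically optimal sequences for $\nu>1/2$, $\nu\ne3/2$, remain to be found.

\appendix
\section{Completely monotone covariances}
\subsection{Proof of Lemma~\ref{struct}}\label{A1}
The quadratic form of $L$ is $\min_b(v-b\one)'V^{-1}(v-b\one)$. Minimizing it over $v_1$, or over $v_p$, gives the corresponding form for $m$ periods. Equating these two Schur complements, and using the symmetry of $L$ under reversal of periods, proves (iv). This is a form of the recursion of Trench (1964).

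The other assertions pass to limits. So we may assume that $\gamma_k$ is a finite positive combination of sequences $r_j^k$ with distinct $r_j\in(0,1)$. With $\lambda=2-2\cos\omega$, the spectral density is then a positive combination of functions $1/(\lambda+\lambda_j)$ with $\lambda_j>0$. As a function of $\lambda$ it decreases between its poles, so its zeros are simple and interlace them. Partial fractions give
\[
w=1/f=b_0+b_1\lambda-\sum_j\frac{b_j'}{\lambda+\lambda_j'},\qquad b_1,\,b_j',\,\lambda_j'>0.
\]
This is the familiar duality of Stieltjes and complete Bernstein functions; see Porcu and Schilling (2011). Hence $u_k:=-w_k$, $k\ge1$, is a positive combination of sequences $z^{k-1}$ with $0\le z<1$. Moreover $w_0-2\sum_{k\ge1}u_k=1/f(0)>0$.

The operator $Q=(w_{i-j})_{i,j\in\mathbb Z}$ is the inverse of $(\gamma_{|i-j|})$. Let $\mathcal I=\{1,\dots,p\}$, $\mathcal O=\mathbb Z\setminus\mathcal I$ and $G=Q_{\mathcal{OO}}^{-1}$. Block inversion gives
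\begin{equation}\label{block}
V^{-1}=Q_{\mathcal{II}}-Q_{\mathcal{IO}}GQ_{\mathcal{OI}}.
\end{equation}
By the Neumann series, $G$ has nonnegative entries and bounded row sums. For $y\in\mathcal O$ let $u^y=(u_{|i-y|})_{i\in\mathcal I}$. Since $Q\one=\one/f(0)$,
\[
\eta:=V^{-1}\one=\frac1{f(0)}\Bigl(\one+\sum_{y,y'}G_{yy'}u^y\Bigr).
\]
Also
\[
L=Q_{\mathcal{II}}-E,\qquad E=\sum_{y,y'}G_{yy'}u^y(u^{y'})'+\frac{\eta\eta'}{\one'\eta}.
\]

Nonnegative log-convex sequences are convex, and they are closed under sums, products and limits. Each $u^y$ is log-convex, and hence so is $\eta$. (Schied and Strehle, 2021, prove a stronger property for the continuous analogue of $\eta$.) Therefore $E$ has positive entries, and $u_k+E_{1,k+1}$, $E_{kk}$ and $E_{k,k+1}$ are log-convex in $k$. This proves (i) and (ii).

For (iii), let $\nabla_k$ be the vector with entries $1,-1$ in positions $k,k+1$ and zeros elsewhere. Then
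\[
\ell_k+\ell_{k+1}+2a_k=2(w_0+u_1)-\nabla_k'E\nabla_k,
\]
so we must show that $\nabla_k'E\nabla_k$ is nonincreasing for $k\le p/2$. This holds for $(\nabla_k'\eta)^2$, because $\eta$ is convex and symmetric.

For $y,y'\le0$, put $\bar y=p+1-y$ and $G^\pm_{yy'}=G_{yy'}\pm G_{y\bar y'}$. By reflection symmetry, $G^-$ is the inverse of $(w_{y-y'}-w_{y-\bar y'})$. Since $u_k$ is nonincreasing, this matrix has nonpositive off-diagonal entries and is uniformly strictly diagonally dominant. So $G^-$, like $G^+$, has nonnegative entries.

The sequence $v_k=u_k-u_{k+1}$ is nonnegative, nonincreasing and convex. Put $X_y^\pm=v_{k-y}\mp v_{p-k-y}$. Then
\[
\sum_{y,y'\in\mathcal O}G_{yy'}(\nabla_k'u^y)(\nabla_k'u^{y'})=\frac12\sum_{y,y'\le0}\bigl(G^+_{yy'}X^+_yX^+_{y'}+G^-_{yy'}X^-_yX^-_{y'}\bigr).
\]
For $k\le p/2$, each $X_y^\pm$ is nonnegative and nonincreasing in $k$. This proves (iii). \qed

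\subsection{Sharpness in Theorem~\ref{bound}}\label{A2}
Take $V=I+b\,(r^{|i-j|})$ and let $r\to1$ with $2b(1-r)=\sigma^2$ fixed. On contrasts, $V$ tends to the covariance of white noise plus a random walk. Thus
\[
L\to I-\sigma^2(\Lambda+\sigma^2I)^{-1},
\]
where $\Lambda$ is the Laplacian of the path on $p$ vertices. By continuity it suffices to work with this limit.

Choose $\sigma^2=(1-z)^2/z$ with $z=1-p^{-2/3}$, and put $\zeta=(1-z)/(1+z)$. The method of images gives
\[
L_{ij}=\delta_{ij}-\zeta\bigl(z^{|i-j|}+z^{i+j-1}+z^{2p+1-i-j}\bigr)+O(z^p).
\]
Hence $A=m\zeta z+\frac12+o(1)$, $c=m(1-\zeta)+O(1)$ and $y_0\sim p$. It follows that
\[
x_0=\frac{\zeta z}{1-\zeta}+\frac{1+o(1)}{2p}.
\]
For $k=\lfloor p/2\rfloor$, up to coefficients smaller than any power of $1/p$,
\[
W_{k,k+1}(x)=-\zeta z+x(1-\zeta-\zeta z^2)-x^2\zeta z.
\]
At $x_0$ this has value $(1+o(1))/(2p)$ and slope $1+o(1)$, because $x_0\zeta=O(p^{-4/3})$.

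Give half the subjects binary sequences, and the other half sequences whose only repetition is $s_k=s_{k+1}$. This design has
\[
y_\xi=\min_x\{q_0(x)+W_{k,k+1}(x)\}=y_0+\frac{1+o(1)}{2p}-\frac{1+o(1)}{4p}.
\]
So $e(V)\le1-(1+o(1))/(4p^2)$. \qed

\subsection{Proof of Theorem~\ref{exact}}\label{A3}
We first show that each component satisfies
\begin{equation}\label{int}
W_{k,k+1}(x)\le0\qquad(1\le k<m,\ 0\le x\le x_0).
\end{equation}
Note that $x_0\le1$, since $D\ge3\ell_1$ gives $A\le D/2\le c$.

\emph{Three and four periods.} Take $\ell_1=1$. For $p=3$, $W_{12}=-\phi_1(1-x)^2-x\phi_2\le0$. For $p=4$ we have $\ell_2=\ell_3=\phi_1+\phi_2+a_2$, so
\[
W_{12}=(1-x)(xa_2-\phi_1),\qquad W_{23}=(1-x)(x\phi_1-a_2).
\]
Convexity of $\phi$ gives $\phi_2\le1/3$. By Lemma~\ref{struct}(ii) and (iv), $\phi_1\ge a_2\ge\phi_1(1-\phi_2)\ge2\phi_1/3$. Therefore $x_0\le(2\phi_1+a_2)/(11\phi_1/4+2a_2)\le2/3$, and \eqref{int} follows.

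\emph{Mat$(0.5)$.} Scale $V^{-1}$ to have diagonal $(1,1+r^2,\dots,1+r^2,1)$ and adjacent entries $-r$. Then $L=V^{-1}-\chi uu'$, where $u=(1,\bar r,\dots,\bar r,1)'$ and $\chi=\bar r/\{2+(p-2)\bar r\}$. So $\ell_1=1-\chi$ and $a_1=r+\chi\bar r$. The interior values of $\ell_k$ and $a_k$ are
\begin{equation}\label{entries}
\ell=1+r^2-\chi\bar r^2,\qquad a=r+\chi\bar r^2.
\end{equation}
Let $p\ge5$. For $k<m$ and $x>0$,
\[
W_{k,k+1}(x)/x\le\Psi(x):=\ell-\chi\bar r^2-a(x+1/x).
\]
The function $\Psi$ increases on $(0,1]$, so it suffices to show $\Psi(x_0)\le0$.

We have $A=ma+P$ and $c=m\ell-R-\ell_1/t$, with $P=2\chi r\bar r$ and $R=r^2+\chi r(2-r)$. From $x_0c=A$,
\[
m\Psi(x_0)=P/x_0+R+\ell_1/t-m\chi\bar r^2-m\,ax_0.
\]
Now use $x_0\ge a/\ell\ge r/(1+r^2)$, $a\ge r$, $m\ge4$, $t\ge5$ and the identity $m\chi\bar r^2=\bar r^2-\chi(1-r^2)$. These give
\[
m\Psi(x_0)\le\frac{14}5\chi+2r-\frac45-\frac{4r^2}{1+r^2}.
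\]
Finally $\chi\le(1-r)/(5-3r)\le1/5-2r/25$, so
\[
m\Psi(x_0)\le-\frac{2\{(1-4r)^2(13-7r)+2+r^2+r^3\}}{125(1+r^2)}<0.
\]
This proves \eqref{int}.

\emph{Parts (i) and (ii).} Take $\ell_1=1$, so that $W_{mp}(x)=x-\phi_1$. By Lemma~\ref{struct}, $A\le m\phi_1$ and $c\ge m-1/t$. Also $\phi_1^2-\phi_m^2=\ell_2-\ell_1\ge0$ and $\phi$ is convex, so $A\ge\phi_1\ge1/m$.

The quadratic $q_0(x)+2\theta(x-\phi_1)$ of $\xi_\theta$ has minimum
\[
y(\theta)=D-2\theta\phi_1-(A-\theta)^2/c
\]
at $x(\theta)=(A-\theta)/c$. For $0\le\theta\le1/t$ we have $x(\theta)\in[0,x_0]$. Moreover $x(1/t)\le\phi_1$.

Given $\xi$, let $\theta$ be the smaller of $1/t$ and the weight of $\{s_m=s_p\}$. Evaluating \eqref{q} at $x(\theta)$ and using \eqref{sign} and \eqref{int} gives $y_\xi\le y(\theta)$. The same $\theta$ serves for all components, so \eqref{sym} proves (i).

The function $y(\theta)$ is maximized over $\theta\ge0$ at $\theta^*$, and
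\begin{equation}\label{theta}
A-\phi_1c\le\phi_1\Bigl\{\frac1t-\sum_{k=2}^p(\ell_k-1)\Bigr\}\le\frac1t.
\end{equation}
Substitution and Lemma~\ref{reduce} give (ii).

\emph{Part (iii).} We show $\theta^{*2}/(cy_0)\le1/144$. For $p=3$ we have $\ell_2=A=2\phi_1\ge1$. So \eqref{theta} gives $\theta^*\le1/6$, and
\[
cy_0\ge(2\phi_1+2/3)(2\phi_1+2)-4\phi_1^2\ge4.
\]
Both bounds are equalities for $t=3$ and $\phi_1=1/2$, which is the independent case.

For $p=4$ we have $\ell_2-1=\phi_1^2-\phi_3^2\ge2\phi_1-1$. If $\theta^*>0$, then \eqref{theta} forces $\phi_1<9/16$ and $\theta^*<9/64$. In that case $cy_0\ge11-9\phi_1^2>8$, and the ratio is below $1/400$.

\emph{Part (iv).} In any scaling, $\theta^*=0$ means $A/a_1\le c/\ell_1$, that is,
\[
(p-2)(\ell/\ell_1-1)+(p-3)(1-a/a_1)\ge1/t.
\]
Substituting \eqref{entries} gives \eqref{ar}. Put $j=p-3$ and $Y=(p-2)r$. The left side of \eqref{ar} is at least
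\[
r+\frac{jr(1+Y)}{j+2}+\frac{jr\bar r^2}{1+Y}\ge\frac Y{1+Y},
\]
because $(1+Y)^2/(j+2)\ge2r\ge1-\bar r^2$. So $Y\ge1/(t-1)$ suffices. \qed

\section{Smooth covariances}
\subsection{Proof of Lemma~\ref{long}}\label{B1}
Identity \eqref{block} holds here too, so $E=Q_{\mathcal{II}}-L$ is nonnegative definite. Its trace is bounded in $p$:
\[
\tr E\le(\max f)\sum_k|k|w_k^2+\max w.
\]
The matrix $(I+x\psi)'Q_{\mathcal{II}}(I+x\psi)$ agrees with $(h_{i-j}(x))$ outside its last row and column. In both matrices that row and column have absolute sum $O(1)$. Since $q_s(x)=\tr\{T_s'W(x)T_s\}-x^2\ell_1/t$, this proves (iii).

If no treatment occurs more than $N$ times in $s$, then $\|T_sT_s'\|\le N$. So (iii) holds with equality, up to an $O(1)$ error in each coefficient of the quadratic. Repeat the given partition on consecutive stretches of $N$ periods, using new treatments on each stretch. This is possible because $t\ge p$. Then $q_s(x)/p$ converges coefficientwise to $N^{-1}\sum_{i\sim j}h_{i-j}(x)$. The leading coefficient of the limit is at least $\min w>0$, so the minima converge.

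This proves the first part of (ii), and $N=1$ gives (i). For a periodic sequence, use its first $N$ terms and let $N\to\infty$. \qed

\subsection{Proof of Theorem~\ref{two}(i)}\label{B2}
Apply $1+\kappa r\,\partial/\partial r$ to $(1-r^2)/(1+r^2-2r\cos\omega)$. This gives the stated form of $w$, and we take the constant of proportionality to be one.

\emph{Step 1: parameters.} We have $\beta=2\int_0^\kappa\sinh^2u\,du\big/\int_0^\kappa u\sinh u\,du$, a weighted mean of $2\sinh(u)/u$. Hence $2\le\beta\le2\sinh(\kappa)/\kappa\le\alpha+1$. By Cauchy--Schwarz and termwise comparison of power series,
\[
\beta^2\ge3(\sinh2\kappa-2\kappa)/\kappa^3\ge(3\alpha+5)/2.
\]
Define
\[
\lambda=\frac{2\beta-1}{2\alpha+1},\qquad\eta=\frac3{2(\beta+1)},\qquad v=1-\frac{w(0)}{\hat w},\qquad\vartheta=\beta-\sqrt{\beta^2-1}.
\]
The bounds on $\beta$ give $\lambda\le1$, $\eta\le\min(\lambda,1/2)$ and $\vartheta<0.3$. Also $0<v<1$, and direct substitution gives $v=\eta Y$ with
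\[
Y=1+\lambda\Bigl(2-\frac3{2\alpha+1}\Bigr)\in[1+\lambda,\,3].
\]

\emph{Step 2: the cyclic sequence.} For $ABCABC\cdots$, the quadratic in Lemma~\ref{long}(ii) is
\[
\sum_{j\in\mathbb Z}h_{3j}(x)=\{w(0)(1+x)^2+2\hat w(1-x+x^2)\}/3.
\]
It is minimized at $x=v/(3-v)$, and its minimum is the claimed limit. We fix this $x$ and prove the matching upper bound.

Put $\sigma_k=(2x)^{-1}\sum_{j\ge0}h_{k+3j}(x)$ and $\delta=\beta-(1+x^2)/(2x)$. Then
\[
\frac{h(\omega)}{2x}=(\alpha-\cos\omega)^2-\delta\Bigl\{\cos\omega-2\alpha-\beta+\frac{(\alpha+\beta)^2}{\beta+\cos\omega}\Bigr\}.
\]
The Fourier coefficients of $1/(\beta+\cos\omega)$ are $(-\vartheta)^{|k|}/\sqrt{\beta^2-1}$. Therefore
\begin{equation}\label{tails}
\sigma_2=\tfrac14-Z,\qquad\sigma_k=-Z(-\vartheta)^{k-2}\quad(k\ge3),\qquad Z=\frac{\delta(\alpha+\beta)^2\vartheta^2}{(1+\vartheta^3)\sqrt{\beta^2-1}}.
\end{equation}
Also
\begin{equation}\label{s12}
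\sigma_1+\sigma_2=\frac{h(0)-h(2\pi/3)}{6x}=-\frac{\hat wx}2.
\end{equation}

\emph{Step 3: $\sigma_1\le0$ and $\sigma_2\le0$.} We have the identities
\begin{gather*}
\frac\delta{\beta+1}=1-\frac1{Y(1-v/3)},\qquad\frac{1-\vartheta}\vartheta=2\beta-1-\vartheta,\\
(1+\vartheta^3)\sqrt{\beta^2-1}=\vartheta(1-\vartheta)(\beta+1)(2\beta-1).
\end{gather*}
They give
\[
4\lambda^2Z=\Theta(1+\lambda)^2\Bigl\{1-\frac1{Y(1-v/3)}\Bigr\},\qquad\Theta=\frac{2\beta-1}{2\beta-1-\vartheta}\in[1,10/9].
\]
The function $Y(1-\eta Y/3)$ increases while $\eta Y\le1$. Moreover $\eta\le\min(\lambda,1/2)\le3\lambda/\{(1+\lambda)(1+2\lambda)\}$. Hence
\[
Y(1-v/3)\ge(1+\lambda)\{1-\eta(1+\lambda)/3\}\ge\frac{(1+\lambda)^2}{1+2\lambda}.
\]
So $Z\ge1/4$ and $\sigma_2\le0$.

Next let $\Theta_1=\frac{10}9(1+\lambda)^2$, so that $4\lambda^2Z\le\Theta_1(1-1/Y)$. Since $Y\le3$ and $v<1$,
\[
2\lambda^2\hat wx=\frac{3(Y-v)}{3-v}\ge\frac32(Y-1).
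\]
Consequently
\[
4\lambda^2\Bigl(Z-\frac{\hat wx}2\Bigr)\le(Y-1)\Bigl(\frac{\Theta_1}Y-\frac32\Bigr)\le\max\bigl(0,\sqrt{\Theta_1}-\sqrt{3/2}\bigr)^2\le\lambda^2.
\]
By \eqref{tails} and \eqref{s12}, this says $\sigma_1\le0$.

\emph{Step 4: all sequences.} For any $s$, let $\pi_k=p^{-1}\#\{i\le p-k:s_i=s_{i+k}\}$. If $s_j=s_{j+3}$, then any $s_i$ equals both or neither of them. So $|\pi_{k+3}-\pi_k|\le1-\pi_3$. By \eqref{tails}, $\sigma_3>0$ and $\sum_{k\ge4}|\sigma_k|=\sigma_3\vartheta/(1-\vartheta)\le\sigma_3$. Summation by parts gives
\[
\frac1{2x}\sum_{k\ge1}\pi_kh_k(x)=\sum_{k=1}^3\sigma_k\pi_k+\sum_{k\ge4}\sigma_k(\pi_k-\pi_{k-3})\le\sigma_3\pi_3+\sigma_3(1-\pi_3)=\sigma_3.
\]
By Lemma~\ref{long}(iii), $y^*\le\max_sq_s(x)\le p\sum_{j\in\mathbb Z}h_{3j}(x)+O(1)$, as required.

As $r\to1$, $(\alpha,\beta)\to(1,2)$. The limit of $y^*/p$ then tends to $3/4$, while $w_0\to3\sqrt3-4$ and $w_1\to19/2-6\sqrt3$. Lemma~\ref{long}(i) gives the stated efficiency. \qed

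\subsection{Proof of Theorem~\ref{two}(ii)}\label{B3}
We may assume $\kappa<1$. By Poisson summation, $f(\omega)$ is proportional to $\sum_j\exp\{-(\omega+2\pi j)^2/(4\kappa)\}$. On $[0,\pi]$ this sum is within an absolute factor of its term $j=0$. After rescaling $V$, therefore,
\[
w(\pi-u)\asymp\exp\{-(2\pi u-u^2)/(4\kappa)\},\qquad0\le u\le\pi,
\]
with absolute constants. So $\lim y_0/p\le h_0(1)=O\bigl(\int_0^\infty u^2e^{-\pi u/(4\kappa)}du\bigr)=O(\kappa^3)$.

Let $N=\lceil1/\kappa\rceil\ge2$, and consider the two-treatment sequence $s_i=(-1)^{i+\lfloor i/N\rfloor}$, of period $2N$. Let $\hat s(\omega)$ be its normalized discrete Fourier coefficients. The indicator of $s_i=s_{i+k}$ is $(1+s_is_{i+k})/2$, so
\[
\sum_k\pi_kh_k(x)=\tfrac12h(0)+\tfrac12\sum_\omega|\hat s(\omega)|^2h(\omega).
\]
At $\omega=\pm(\pi-\pi/N)$ we have $|\hat s(\omega)|=1/\{N\sin(\pi/2N)\}\ge2/\pi$. Also $|1+xe^{i\omega}|^2\ge\sin^2\omega$ for every real $x$. Lemma~\ref{long}(ii) now gives
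\[
\liminf y^*/p\ge\frac4{\pi^2}\,w(\pi-\pi/N)\sin^2(\pi/N),
\]
which is at least an absolute constant times $\kappa^2$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Kunert, J. (1984). Optimality of balanced uniform repeated measurements designs. \emph{Ann. Statist.} 12, 1006--1017.

Kunert, J. and Martin, R. J. (2000). Optimality of type I orthogonal arrays for cross-over models with correlated errors. \emph{J. Statist. Plann. Inference} 87, 119--124.

Kushner, H. B. (1997). Optimal repeated measurements designs: the linear optimality equations. \emph{Ann. Statist.} 25, 2328--2344.

Kushner, H. B. (1998). Optimal and efficient repeated-measurements designs for uncorrelated observations. \emph{J. Amer. Statist. Assoc.} 93, 1176--1187.

Martin, R. J. and Eccleston, J. A. (1998). Variance-balanced change-over designs for dependent observations. \emph{Biometrika} 85, 883--892.

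Matthews, J. N. S. (1987). Optimal crossover designs for the comparison of two treatments in the presence of carryover effects and autocorrelated errors. \emph{Biometrika} 74, 311--320.

Niphadkar, S. and Mukhopadhyay, S. (2023). Universally optimal multivariate crossover designs. arXiv:2311.13556.

Niphadkar, S. and Mukhopadhyay, S. (2024). Efficient designs for multivariate crossover trials. arXiv:2401.04498.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

Porcu, E. and Schilling, R. L. (2011). From Schoenberg to Pick--Nevanlinna: toward a complete picture of the variogram class. \emph{Bernoulli} 17, 441--455.

Schied, A. and Strehle, E. (2021). On the minimizers of energy forms with completely monotone kernel. \emph{Appl. Math. Optim.} arXiv:1706.04844.

Stufken, J. (1991). Some families of optimal and efficient repeated measurements designs. \emph{J. Statist. Plann. Inference} 27, 75--83.

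Trench, W. F. (1964). An algorithm for the inversion of finite Toeplitz matrices. \emph{J. Soc. Indust. Appl. Math.} 12, 515--522.

Zheng, W. (2013). Universally optimal crossover designs under subject dropout. \emph{Ann. Statist.} 41, 63--90.
\par}
\end{document}
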